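# Sharp Rates and Limit Laws for Heterogeneous Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling the samples of several regression tasks can raise or lower the risk on a target task. Yang, Zhang, Wu, Ré and Su found the high-dimensional limit of the variance of pooled least squares for two tasks under covariate shift. With $n$ samples in dimension $p$ and $\varphi>4$ moments, their relative error is $n^{2/\varphi+c}(np)^{-1/2}$. We determine the true size of this error and its distribution. The optimal rate is $(np)^{-1/2}$ for $\varphi\ge4$ and $n^{1-\varphi/2}+(np)^{2/\varphi-1}$ for $2<\varphi<4$. For $\varphi>4$ we prove a quantitative central limit theorem with explicit mean and variance. These results allow many tasks, singular and non-commuting covariances, and a target with fewer than $p$ samples. When all moments are finite, we also obtain the limit law of the bias under simultaneous covariate and model shifts. It gives the probability of negative transfer throughout the critical window of the phase transition.

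## 1 Introduction

How far can the risk of a transfer learning estimator be from its high-dimensional limit? Such limits are used to decide whether a source task helps a target task. Near the boundary between positive and negative transfer, the limiting risks of the competing estimators agree. The outcome is then decided by the error terms, so one needs their size and their law. We find both for hard parameter sharing (HPS), the estimator studied by Yang et al. (2025).

### 1.1 Problem Setup

We observe
$$y_i=x_i^\top\beta_i+\varepsilon_i,\qquad x_i=T_iz_i,\qquad i=1,\dots,n.$$
Here $T_i\in\mathbb R^{p\times p}$ and $\beta_i\in\mathbb R^p$ are deterministic, and $\Sigma_i=T_iT_i^\top$. The entries $z_{ij}$ are independent with mean zero and variance one. The noise variables are independent of each other and of the covariates, with mean zero and variance $\sigma^2$. A *task* is a group of samples with the same $(T_i,\beta_i)$. The target has covariance $\Sigma_\star$ and coefficient vector $\beta_\star$.

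Let $\hat\Sigma=\sum_ix_ix_i^\top$. The HPS estimator is $\hat\beta=\hat\Sigma^{-1}\sum_ix_iy_i$. Averaged over the noise, its excess risk on the target is $L_{\rm bias}+L_{\rm var}$, where
$$L_{\rm bias}=\Big\|\Sigma_\star^{1/2}\Big(\hat\Sigma^{-1}\sum_ix_ix_i^\top\beta_i-\beta_\star\Big)\Big\|^2,\qquad L_{\rm var}=\sigma^2\operatorname{tr}(\Sigma_\star\hat\Sigma^{-1}).\tag{1}$$
If $\hat\Sigma$ is singular, these may be defined arbitrarily.

The *standard setting* has two tasks, of sizes $n_1$ and $n_2$, and the second is the target. It requires that, for a constant $\tau_0\in(0,1)$, the singular values of $M=(\Sigma^{(1)})^{1/2}(\Sigma^{(2)})^{-1/2}$ lie in $[\tau_0,\tau_0^{-1}]$ and $n=n_1+n_2\ge(1+\tau_0)p$.

Yang et al. (2025, Section 3.1) work within this setting. They also assume that $n_2\ge(1+\tau_0)p$, that $n_1\le n_2/\tau_0$, that $n$ is at most polynomial in $p$, and that the entries have $\varphi>4$ moments. Their main theorem gives a deterministic $\bar L_{\rm var}$ such that, for every $c>0$, with high probability,
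$$|L_{\rm var}/\bar L_{\rm var}-1|\le Cn^{2/\varphi+c}(np)^{-1/2}.\tag{2}$$

### 1.2 Summary of Our Results

* First, we find the optimal rate for every $\varphi>2$ (Theorems 3 and 6). In the standard setting, the right side of (2) can be replaced by $O_{\mathbb P}(\varrho)$, where
$$\varrho=\begin{cases}(np)^{-1/2},&\varphi\ge4,\\ n^{1-\varphi/2}+(np)^{2/\varphi-1},&2<\varphi<4,\end{cases}\tag{3}$$
and by nothing smaller. For $n\asymp p$ and $\varphi$ near four, the error drops from about $n^{-1/2}$ to $n^{-1}$. The additional restrictions on the sample sizes are not needed.

* Second, for $\varphi>4$ we give a Gaussian approximation of the error, with explicit mean and variance (Theorem 4). It has no restriction on how small $p/n$ may be. If the two tasks have comparable sizes, each at least $(1+\tau_0)p$, it is uniform over all covariate shifts.

* Third, we find the limit law of $L_{\rm bias}$ under both kinds of shift (Theorem 7). Yang et al. treat the bias for Gaussian designs with special covariances and leave the general limit open. Our result also resolves their phase transition at its natural scale (Corollary 8).

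### 1.3 Related Work

The fixed-point equation for samples with different covariances appears in Wagner et al. (2012). First-order risk formulas for pooled data are known in several models. Dohmatob et al. (2024) treat Gaussian real and synthetic data, and Song et al. (2026) treat minimum-norm interpolation and ridge regression. Wu et al. (2026) treat ridge regression with commuting covariances. Huang et al. (2026) treat degenerate Gaussian designs with a common eigenbasis. For one population, Stark and Dörnemann (2026) bound the error of weighted resolvent traces by the Frobenius norm of the weight.

Central limit theorems for spectral statistics of one sample covariance matrix are due to Bai and Silverstein (2004) and Najim and Yao (2016), among others. Hu et al. (2024) allow weight matrices. Li et al. (2021, 2026) obtain limit laws for the prediction risk, or its variance component, with one population. These are the closest precedents for Theorems 4 and 7. Known heterogeneous results include the log-determinant under a variance profile (Hachem et al., 2008) and eigenvalue statistics of Fisher matrices (Zheng et al., 2017), neither of which covers (1). The effect of infinite fourth moments on spectral statistics was studied by Benaych-Georges and Maltsev (2016).

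Our proofs use leave-one-out expansions (Bai and Silverstein, 2010) and Stein's method, which Chatterjee (2009) applied to eigenvalue statistics in a different form. We also need a lower bound on the smallest eigenvalue. Related bounds appear in Kammoun and Alouini (2014) and Zhuang et al. (2025). We prove one under $\varphi>2$ moments by combining a resolvent estimate with the small-ball method of Koltchinskii and Mendelson (2015).

### 1.4 Organization

Section 2 gives the assumptions. Section 3 treats the variance and Section 4 the bias. Section 5 concludes, and Appendices A to C contain the proofs.

## 2 Preliminaries

We write $\|X\|$ for the operator norm and $|X|_r$ for the Schatten $r$-norm. The distance of a random variable $Y$ from a standard normal variable $Z$ is
$$\mathsf d(Y)=\sup\{|\mathbb Eh(Y)-\mathbb Eh(Z)|:\ \|h\|_\infty\le1,\ \|h'\|_\infty\le1\}.$$
Constants $c,C>0$ depend only on the constants in the assumptions.

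### 2.1 Data Model and Assumptions

Consider the system
$$\Pi=\Big(\sum_ib_i\Sigma_i\Big)^{-1},\qquad b_i=\frac1{1+\operatorname{tr}(\Sigma_i\Pi)}.\tag{4}$$
Given a positive solution, set
$$\Theta_i=\sqrt{b_i}\,\Pi^{1/2}T_i,\quad D_i=\Theta_i\Theta_i^\top,\quad A=\Pi^{1/2}\Sigma_\star\Pi^{1/2},\quad\omega_i=\|D_i\|,\quad m=\frac1{\max_i\omega_i}.$$
Then $\sum_iD_i=I$ and $\operatorname{tr}D_i=1-b_i$. Thus $1-b_i$ is a deterministic leverage score, and $m\le n$ is an effective sample size.

Define $\bar L_{\rm var}=\sigma^2\operatorname{tr}A$. For two tasks, let $b^{(k)}$ be the value of $b_i$ on task $k$. The numbers $\alpha_k=n_kb^{(k)}/n$ solve the equations of Yang et al., and $\bar L_{\rm var}=\sigma^2n^{-1}\operatorname{tr}(\alpha_1M^\top M+\alpha_2I)^{-1}$ is their limit.

**Assumption 1.** There are constants $\tau\in(0,1)$ and $\varphi>2$ such that $\mathbb E|z_{ij}|^\varphi\le\tau^{-1}$, and (4) has a solution with
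$$\min_ib_i\ge\tau,\qquad\sum_i\omega_i\le\tau^{-1},\qquad p\le m/\tau.$$

**Lemma 2.** The system (4) has at most one positive solution. Suppose $\bar\Sigma=\sum_i\Sigma_i$ is invertible. In each of the following cases, the conditions on (4) in Assumption 1 hold with $\tau$ depending only on $\tau_0$.

1. There are at most $1/\tau_0$ tasks, each with at least $(1+\tau_0)p$ samples. Then $m$ is at least the smallest task size.
2. We have $\Sigma_i\preceq\bar\Sigma/(\tau_0n)$ for all $i$, and $\sum_{i\notin J}\Sigma_i\succeq\tau_0\bar\Sigma$ whenever $|J|\le p$. Then $m\asymp n$ and $\bar\Sigma^{-1}\preceq\Pi\preceq C\bar\Sigma^{-1}$.

The standard setting falls under case 2 with a smaller $\tau_0$. There, all eigenvalues of $A$ are of order $1/n$.

### 2.2 Second-Order Quantities

For any $p\times p$ matrix $X$, put
$$\mathcal TX=\sum_i\operatorname{tr}(D_iX)D_i,\qquad X^\sharp=(\mathrm{id}-\mathcal T)^{-1}X.$$
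Define
$$B=A^\sharp,\qquad a_i=\operatorname{tr}(D_iB),\qquad B_{ik}=B-\tfrac12(a_i+a_k)I,\qquad B_i=B_{ii},$$
and the symmetric $n\times n$ matrices
$$H_{ik}=\operatorname{tr}(D_iD_k),\quad U_{ik}=\operatorname{tr}(D_iB_{ik}D_k),\quad V_{ik}=\operatorname{tr}(D_iB_{ik}D_kB_{ik}),\quad N=(I-H)^{-1}.$$
Both inverses exist (Appendix A.1). The matrices $H,U,V$ are constant on task blocks, so for two tasks they reduce to $2\times2$ matrices.

Finally, let $\theta_{ij}$ be the $j$-th column of $\Theta_i$, and put
$$\kappa_{ij}=\mathbb Ez_{ij}^4-3,\qquad\kappa_*=\min\Big\{2,\ \min_{i,j}\operatorname{Var}(z_{ij}^2)\Big\}.$$

## 3 Covariate Shifts

### 3.1 Main Results

**Theorem 3 (Sharp rate).** Under Assumption 1, let $r=\min(\varphi/2,2)$. For every $t>0$, with probability at least $1-Ct^{-r}-Ce^{-cm}$,
$$|L_{\rm var}-\bar L_{\rm var}|\le t\,\sigma^2|A|_r\big(m^{1/r-1}+m^{1-r}p^{1-1/r}\big).$$
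In the standard setting, the right side is at most $Ct\varrho\,\bar L_{\rm var}$.

The mean and variance of the error are described by
$$\mu=\operatorname{tr}(NU)+\sum_{i,j}\kappa_{ij}\|\theta_{ij}\|^2\,\theta_{ij}^\top B_i\theta_{ij},\tag{5}$$
$$v_{\rm var}=2\operatorname{tr}(NV)+2\operatorname{tr}[(NU)^2]+\sum_{i,j}\kappa_{ij}(\theta_{ij}^\top B_i\theta_{ij})^2.\tag{6}$$

**Theorem 4 (Limit law).** Suppose Assumption 1 holds with $4<\varphi\le6$, and $v_{\rm var}>0$. Put $\varsigma=\sqrt{mv_{\rm var}}/|A|_2$. Then
$$\mathsf d\Big(\frac{L_{\rm var}-\bar L_{\rm var}-\sigma^2\mu}{\sigma^2\sqrt{v_{\rm var}}}\Big)\le C(1+\varsigma^{-3})\,m^{1-\varphi/4}.$$

The next result bounds $\varsigma$ from below.

**Proposition 5.** Under Assumption 1 with $\varphi\ge4$,
$$v_{\rm var}\ge(\operatorname{tr}A)^2\Big(\frac{\kappa_*}{np}+\frac2{n^2}\Big).$$
If there are two tasks and one is the target, then also $v_{\rm var}\ge\kappa_*|A|_2^2/n$.

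In the standard setting, $\varsigma\ge c$ therefore holds as soon as either $\kappa_*$ or $p/n$ is bounded below.

### 3.2 Illustrative Examples

*No shift.* Suppose $\Sigma_i=\Sigma_\star$ and $\kappa_{ij}=\kappa$. Then $D_i=I/n$ and $A=B_i=I/(n-p)$, so
$$\mu=\frac p{(n-p)^2}+\frac{\kappa p}{n(n-p)},\qquad v_{\rm var}=\frac{2pn}{(n-p)^4}+\frac{\kappa p}{n(n-p)^2}.$$
For $\kappa=0$, these agree to leading order with the inverse Wishart moments.

*Unbounded shift.* Take two tasks with $n_1,n_2\ge(1+\tau_0)p$ and arbitrary $M$, and let $\varphi\ge4$. Case 1 of Lemma 2 applies and $\|A\|\le C/n_2$. Hence
$$L_{\rm var}-\bar L_{\rm var}=O_{\mathbb P}\Big(\frac{\sigma^2\sqrt p}{n_2\sqrt{\min(n_1,n_2)}}\Big)$$
uniformly in $M$. If also $n_1\asymp n_2$ and $\kappa_*\ge\tau_0$, then $\varsigma\ge c$, and Theorem 4 is uniform in $M$ as well.

### 3.3 A Matching Lower Bound

The rate (3) cannot be improved for any covariate shift in the standard setting.

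**Theorem 6.** Fix $\varphi>2$ and consider any instance of the standard setting with $n\ge C$. There is a symmetric law with variance one and $\varphi$-th moment at most $C$ such that, for i.i.d. entries with this law,
$$\mathbb P\big(|L_{\rm var}/\bar L_{\rm var}-1|\ge c\varrho\big)\ge\tfrac12.$$
For $\varphi\ge4$ the law is Gaussian. For $\varphi<4$ it depends on $n$ and $p$.

## 4 Model Shifts

### 4.1 Precise Estimates

Both $\Sigma_i$ and $\beta_i$ may now vary. Let $\bar\beta=\Pi\sum_ib_i\Sigma_i\beta_i$, and define vectors in $\mathbb R^p$ by
$$d_i=\Pi^{-1/2}(\beta_i-\bar\beta),\qquad d_\star=\Pi^{-1/2}(\beta_\star-\bar\beta),$$
$$g_0=-2Ad_\star-2\sum_ka_kD_kd_k,\qquad g_i=g_0+a_id_i.$$
Define vectors in $\mathbb R^n$ by
$$\ell_i=d_i^\top D_id_i,\qquad\pi_i=d_i^\top D_ig_i,\qquad s=N\ell,\qquad\psi=\pi-2Us.$$
Set
$$\bar L_{\rm bias}=d_\star^\top Ad_\star+\sum_ia_i\ell_i,\tag{7}$$
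$$v_{\rm bias}=\sum_is_i\,g_i^\top D_ig_i+2s^\top Vs+\psi^\top N\psi+\sum_{i,j}\kappa_{ij}(\theta_{ij}^\top d_i)^2(\theta_{ij}^\top g_i)^2.\tag{8}$$

**Theorem 7 (Limit law of the bias).** Suppose Assumption 1 holds, $\mathbb E|z_{ij}|^k\le C_k$ for every $k$, and $v_{\rm bias}>0$. Put
$$\mathcal B=\|A\|\max\{\|d_\star\|^2,\|d_1\|^2,\dots,\|d_n\|^2\},\qquad\varsigma=\sqrt{mv_{\rm bias}}/\mathcal B.$$
Then $\varsigma\le C$ and
$$\mathsf d\Big(\frac{L_{\rm bias}-\bar L_{\rm bias}}{\sqrt{v_{\rm bias}}}\Big)\le C(1+\varsigma^{-3})\,m^{-1/2}.$$
Moreover, whenever all $\ell_i$ are positive, $v_{\rm bias}\ge\kappa_*(\min_i\ell_i)^2(\operatorname{tr}A)^2/p$.

For two tasks, write $\mathsf h=\|\Sigma_\star^{1/2}(\beta^{(1)}-\beta^{(2)})\|$. Without covariate shift, (7) becomes
$$\bar L_{\rm bias}=\mathsf h^2\Big(\frac{n_1^2}{n^2}+\frac{pn_1n_2}{n^2(n-p)}\Big),$$
which is the Gaussian formula of Yang et al. (2025, Section 4.1).

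### 4.2 The Window of the Phase Transition

Let $L_{\rm OLS}$ be the excess risk, averaged over the noise, of least squares on the target samples alone. Let $\Phi$ be the standard normal distribution function.

**Corollary 8 (Probability of negative transfer).** In the standard setting, suppose all moments of the entries are bounded. Suppose also that $\min(n_1,p)\ge\tau_0n$, $n_2\ge(1+\tau_0)p$, $\kappa_*\ge\tau_0$ and $\mathsf h\ge\tau_0\sigma>0$. Then $v_{\rm bias}\asymp\mathsf h^4/n$ and, uniformly as $n\to\infty$,
$$\mathbb P(L_{\rm bias}+L_{\rm var}>L_{\rm OLS})=\Phi\Big(\frac{\bar L_{\rm bias}+\bar L_{\rm var}-\sigma^2p/(n_2-p)}{\sqrt{v_{\rm bias}}}\Big)+o(1).$$

The sign of the transfer effect is thus random exactly when the two limiting risks differ by $O(\mathsf h^2n^{-1/2})$.

## 5 Conclusion

We have found the optimal convergence rate for the variance of HPS under every moment exponent above two, and the limit laws of its variance and bias. Our method needs leverage scores bounded away from one, so it does not reach the regime $n/p\to1$. We also do not prove a limit law for the variance when $\varphi\le4$, or for the bias under a minimal moment condition.

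## Appendix A. Basic Tools

### A.1 Notations

We discard samples with $\omega_i=0$. We may assume that $m$ is large, since otherwise the upper bounds hold after enlarging $C$. The bounds
$$\textstyle\sum_i\omega_i\le C,\qquad\omega_i\le1/m,\qquad\omega_ip\le C$$
are used without comment. We write $Y=O_r(t)$ if $\|Y\|_{L^r}\le Ct$, and $\mathbb E_i$ for expectation over $z_i$ alone.

Put $u_i=\Theta_iz_i$ and
$$S=\sum_ib_i^{-1}u_iu_i^\top=\Pi^{1/2}\hat\Sigma\,\Pi^{1/2},$$
so that $L_{\rm var}=\sigma^2\operatorname{tr}(AS^{-1})$. Let $\eta=m^{-2}$ and $G=(S+\eta)^{-1}$. Let $G_i$ be the same resolvent without sample $i$. Define
$$Q_i(X)=u_i^\top Xu_i-\operatorname{tr}(D_iX),\qquad\zeta_i=Q_i(G_i),$$
$$\gamma_i=(b_i+u_i^\top G_iu_i)^{-1},\qquad\bar\gamma_i=(b_i+\operatorname{tr}D_iG_i)^{-1}.$$
Then $0<\gamma_i,\bar\gamma_i\le1/\tau$ and $\gamma_i\|G_iu_i\|^2\le\|G_i\|$. The Sherman–Morrison formula and the definitions give
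$$G=G_i-\gamma_iG_iu_iu_i^\top G_i,\qquad b_i^{-1}Gu_i=\gamma_iG_iu_i,\qquad\gamma_i-\bar\gamma_i=-\gamma_i\bar\gamma_i\zeta_i.\tag{9}$$

Estimates under $\mathbb E_i$ carry a fixed power of $1+\|G_i\|$. Whenever we use them, $\|G\|\le\|G_i\|\le m^2$ surely, and
$$\mathbb P(\|G_i\|>\Lambda)\le\Lambda e^{-m/\Lambda}\tag{10}$$
for a constant $\Lambda$. This is a hypothesis in Lemma 10 and is proved in Lemma 11. The exceptional event does not depend on $z_i$. On it, each conditional norm that we estimate exceeds its claimed bound by at most a power of $m$. We therefore omit these factors.

Since $\operatorname{tr}D_i\le1-\tau$, we have $\|\mathcal TX\|\le(1-\tau)\|X\|$. For the Frobenius inner product, $\mathcal T$ is self-adjoint and
$$0\le\langle X,\mathcal TX\rangle=\sum_i(\operatorname{tr}D_iX)^2\le\sum_i\operatorname{tr}(D_i)\operatorname{tr}(D_iXX^\top)\le(1-\tau)|X|_2^2.$$
Hence $X\mapsto X^\sharp$ has norm at most $1/\tau$ for both $\|\cdot\|$ and $|\cdot|_2$. The matrix $H$ is positive semidefinite, with nonnegative entries and row sums at most $1-\tau$. So $N\succeq I$ and $N_{ik}\ge\delta_{ik}$.

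Let $K$ be the antisymmetric matrix $K_{ik}=\frac12(a_i-a_k)H_{ik}$. The definitions give
$$\begin{gathered}D_i^\sharp=\sum_kN_{ik}D_k,\qquad X^\sharp=X+\sum_k\operatorname{tr}(XD_k^\sharp)D_k,\qquad\operatorname{tr}(X^\sharp Y)=\operatorname{tr}(XY^\sharp),\\ A=\sum_iD_iB_i,\qquad\operatorname{tr}(D_iB_iD_k)=(U-K)_{ik}.\end{gathered}\tag{11}$$

### A.2 Concentration Estimates

Let $1<r\le\varphi/2$, and let $X,Y$ be matrices independent of $z_i$. Then
$$(\mathbb E_i|Q_i(X)|^r)^{1/r}\le C\omega_i|X|_{r\wedge2}.\tag{12}$$
For $r\ge2$ this follows from Bai and Silverstein (2010, Lemma B.26). For $r<2$, apply the inequality of von Bahr and Esseen (1965) to the diagonal part of $z_i^\top\Theta_i^\top X\Theta_iz_i$, and bound the off-diagonal part in $L^2$.

If $\varphi\ge4$, direct expansion gives
$$\mathbb E_i[Q_i(X)Q_i(Y)]=\operatorname{tr}[D_iXD_i(Y+Y^\top)]+\sum_j\kappa_{ij}(\theta_{ij}^\top X\theta_{ij})(\theta_{ij}^\top Y\theta_{ij}).\tag{13}$$

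Suppose that, for each $i$, a random variable $F$ is within $O_r(\omega_i)$ of one that does not depend on $z_i$. Its Doob martingale then has increments $O_r(\omega_i)$. The von Bahr–Esseen inequality for $r\le2$, and Burkholder's inequality for $r\ge2$, give
$$F-\mathbb EF=O_r\big(m^{1/(r\wedge2)-1}\big).\tag{14}$$

For deterministic $X$, put $\bar t_i=\operatorname{tr}(D_iG_iXG_i)$. By (9), (12) and Hölder's inequality for traces,
$$\operatorname{tr}X(G_i-G)=\bar\gamma_i\bar t_i+\Delta_i(X),\qquad\Delta_i(X):=\gamma_iQ_i(G_iXG_i-\bar\gamma_i\bar t_iG_i)=O_r(\omega_i|X|_{r\wedge2}).\tag{15}$$

### A.3 Normal Approximation

**Lemma 9.** Let $2<r\le3$ and $\delta=m^{1-r/2}$. Suppose $F=\sum_i(\xi_i+R_i)+O_1(\delta m^{-1/2})$, and that $F-\Delta_i$ does not depend on $z_i$. Assume that $\mathbb E_i\xi_i=\mathbb E_iR_i=0$ and
$$\xi_i,\Delta_i=O_r(\omega_i),\qquad R_i=O_{r/2}(\omega_im^{-1/2}),\qquad\mathbb E_i[\xi_i\Delta_i]=v_i+O_1(\delta\omega_i^2),$$
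with deterministic $v_i$. If $v=\sum_iv_i>0$, then $mv\le C$ and $\mathsf d(F/\sqrt v)\le C\delta(1+(mv)^{-3/2})$.

*Proof.* The hypotheses give $|v_i|\le C\omega_i^2$, so $mv\le C$. Put $Y=\sqrt mF$ and $Y_i=\sqrt m(F-\Delta_i)$. Let $f,f',f''$ be bounded by one. Then
$$|f(Y)-f(Y_i)|\le C|Y-Y_i|^{r-2},\qquad|f(Y)-f(Y_i)-(Y-Y_i)f'(Y_i)|\le C|Y-Y_i|^{r-1}.$$
Since $\mathbb E[\xi_if(Y_i)]=\mathbb E[R_if(Y_i)]=0$, Hölder's inequality gives
$$\sqrt m\,\mathbb E[R_if(Y)]=O(\delta\omega_i),\qquad\sqrt m\,\mathbb E[\xi_if(Y)]=mv_i\,\mathbb Ef'(Y_i)+O(\delta\omega_i).$$
Also $\mathbb E|f'(Y)-f'(Y_i)|\le Cm^{-1/2}\le C\delta$. Summing over $i$,
$$|\mathbb E[Yf(Y)]-mv\,\mathbb Ef'(Y)|\le C\delta.$$
For 1-Lipschitz $h$, the equation $f_h'(x)-xf_h(x)=h(x)-\mathbb Eh(Z)$ has a solution with $f_h,f_h',f_h''$ bounded by two (Chen et al., 2011, Lemma 2.4). Apply the last display to a multiple of $x\mapsto f_h(x/\sqrt{mv})$. ∎

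### A.4 Proof of Lemma 2

Let $b,b'$ be positive solutions and $\rho=\max_ib_i/b_i'$. Then $\Pi'\preceq\rho\Pi$. At a maximizing index, $\rho/b_i\le1+\rho(1/b_i-1)$, so $\rho\le1$. By symmetry $b=b'$.

For $\lambda>0$, Brouwer's theorem gives a solution $b\in(0,1]^n$ of (4) with $\Pi$ replaced by $\Pi_\lambda=(\sum_ib_i\Sigma_i+\lambda)^{-1}$. It satisfies
$$\sum_i(1-b_i)=\operatorname{tr}\Big(\Pi_\lambda\sum_ib_i\Sigma_i\Big)\le p.$$

In case 1, $b_i$ is constant on each task, so $b_i\ge1-p/n_k\ge c$ on task $k$.

In case 2 we have $p<n$. Take $\epsilon=\tau_0^2/4$. At most $p/(1-\epsilon)\le p+2\epsilon n$ indices have $b_i<\epsilon$. The remaining covariances sum to at least $(\tau_0-2\epsilon/\tau_0)\bar\Sigma$. Hence $\Pi_\lambda\preceq8\tau_0^{-3}\bar\Sigma^{-1}$ and $b_i\ge c$.

In both cases, letting $\lambda\to0$ along a subsequence gives a solution of (4). In case 1, $n_kD_i\preceq I$ on task $k$, so $\omega_i\le1/n_k$. In case 2, $\omega_i\le8\tau_0^{-4}/n$. The remaining claims follow. ∎

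## Appendix B. Proofs for the Covariate Shift Setting

### B.1 The Resolvent Estimate

**Lemma 10.** Let $r=\min(\varphi/2,2)$ and $\epsilon=m^{1-r}p^{1-1/r}$. Let $\lambda\in[\eta,1]$, and suppose $\sum_{i\in J}D_i\succeq(1-\vartheta)I$ with $0\le\vartheta\le\tau/2$. In this lemma only, let
$$G=\Big(\sum_{i\in J}b_i^{-1}u_iu_i^\top+\lambda\Big)^{-1}.$$
Assume (10) for $i\in J$. Then, with constants depending on $\Lambda$, we have $\mathbb E\operatorname{tr}G\le(2+Cm^{1-r})p$. If $J$ contains all samples and $\lambda=\eta$, then for every deterministic $X$,
$$\operatorname{tr}X(G-I)=O_r\big((m^{1/r-1}+\epsilon)|X|_r\big).$$

*Proof.* Let $\bar G=\mathbb EG$. By (14) and (15),
$$\operatorname{tr}X(G-\bar G)=O_r(m^{1/r-1}|X|_r).\tag{16}$$

*Step 1: The mean.* Put $\tilde\gamma_i=(b_i+\operatorname{tr}D_i\bar G)^{-1}\in[c,1/\tau]$. By (16) with $X=D_i$, and since $|\operatorname{tr}D_i(G_i-G)|\le\omega_i\|G_i\|$,
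$$\mathbb E|\bar\gamma_i-\tilde\gamma_i|\le C(m^{2/r-2}+m^{-1})\le Cm^{1-r}.$$
Next, $|\gamma_i-\bar\gamma_i|\le C\min(1,|\zeta_i|)\le C|\zeta_i|^{r-1}$ and $\mathbb E_i|\zeta_i|^r\le C\omega_i^rp$. Therefore
$$|\mathbb E_i\gamma_i-\bar\gamma_i|=\bar\gamma_i|\mathbb E_i(\gamma_i-\bar\gamma_i)\zeta_i|\le Cm^{1-r},$$
$$|\mathbb E_i\gamma_iQ_i(XG_i)|=|\mathbb E_i(\gamma_i-\bar\gamma_i)Q_i(XG_i)|\le C\omega_i\epsilon|X|_r.$$
We also have $|\operatorname{tr}D_iXG_i|\le C\omega_ip^{1-1/r}|X|_r$. Finally, (9) and the bound $\mathbb E_i|u_i^\top Yu_i|\le\omega_i|Y|_1$ give
$$\mathbb E|\operatorname{tr}D_iX(G_i-G)|\le C\omega_i^2p^{1-1/r}|X|_r.$$
Together these estimates show that
$$\mathbb E[\gamma_iu_i^\top XG_iu_i]=\tilde\gamma_i\operatorname{tr}(X\bar GD_i)+O(\omega_i\epsilon|X|_r).$$
By (9), $\sum_{i\in J}\gamma_iu_i^\top XG_iu_i=\operatorname{tr}X(I-\lambda G)$. Let $P=(\sum_{i\in J}\tilde\gamma_iD_i+\lambda)^{-1}$, which has bounded norm. Summing over $i$ and replacing $X$ by $PX$ yields
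$$|\operatorname{tr}X(\bar G-P)|\le C\epsilon|X|_r.\tag{17}$$

*Step 2: Stability.* Taking $X=D_i$ in (17) gives
$$1/\tilde\gamma_i=b_i+\operatorname{tr}(D_iP)+O(m^{1-r}).$$
Let $x=(1-\vartheta)^{-1}\max_{i\in J}1/\tilde\gamma_i$, so that $P\preceq xI$. At a maximizing index,
$$(1-\vartheta)x\le b_i+(1-b_i)x+Cm^{1-r}.$$
Thus $x\le(b_i+Cm^{1-r})/(b_i-\vartheta)\le2+Cm^{1-r}$. With (17), this proves the first claim.

For the second claim take $\vartheta=0$, so that $P\preceq(1+Cm^{1-r})I$. Let $y=\min_i1/\tilde\gamma_i$. Then $P\succeq(y-C\eta)I$. At a minimizing index, $y\ge b_i+(1-b_i)y-Cm^{1-r}$, so $y\ge1-Cm^{1-r}$. Hence $\|P-I\|\le Cm^{1-r}$ and $|\operatorname{tr}X(P-I)|\le C\epsilon|X|_r$. Combine this with (16) and (17). ∎

### B.2 The Smallest Eigenvalue and Proof of Theorem 3

**Lemma 11.** For every $k$, with probability at least $1-Ce^{-cm}$, we have $S-b_k^{-1}u_ku_k^\top\succeq cI$. In particular, (10) holds.

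*Proof.* We use most of the samples to confine the small eigenvalues to a small subspace. The remaining samples then control that subspace.

*Step 1: Splitting.* Let $\iota_i$ be independent Bernoulli variables with mean $\tau/4$. Then
$$\mathbb E\operatorname{tr}\Big(\sum_i(\iota_i-\tau/4)D_i\Big)^4\le3p\Big(\sum_i\omega_i^2\Big)^2\le C/m.$$
Fix a realization for which this matrix has norm at most $\tau/8$, and remove the index $k$. We obtain disjoint deterministic sets $J,J'$, not containing $k$, with
$$\sum_{i\in J}D_i\succeq(1-\tau/2)I,\qquad\sum_{i\in J'}D_i\succeq(\tau/16)I.$$

*Step 2: Few eigenvalues are small.* Let $\lambda\in(0,1)$ be a constant chosen below. Put $S_J=\sum_{i\in J}b_i^{-1}u_iu_i^\top$ and $Y=\lambda\operatorname{tr}(S_J+\lambda)^{-1}$. Lemma 10 applies with $\Lambda=1/\lambda$ and gives $\mathbb EY\le3\lambda p$ for $m\ge m_0(\lambda)$.

By (9), deleting sample $i$ increases $Y$ by a nonnegative amount that is at most $\min\{1,\|u_i\|^2/(\tau\lambda)\}$. So the Doob martingale of $Y$ has increments bounded by one and predictable variation at most $p/(\tau\lambda)$. By the inequality of Freedman (1975), $Y\le4\lambda m/\tau$ with probability at least $1-e^{-c_\lambda m}$.

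Condition on the samples in $J$, and suppose this event holds. The span $\mathcal V$ of the eigenvectors of $S_J$ with eigenvalues at most $\lambda$ has dimension at most $2Y\le8\lambda m/\tau$. Let $\mathcal U$ be the set of unit vectors within distance $\sqrt\lambda$ of $\mathcal V$. Every other unit vector $x$ satisfies $x^\top S_Jx\ge\lambda^2$.

*Step 3: The vectors in $\mathcal U$.* Set
$$\Psi(x)=\sum_{i\in J'}\min\{\sqrt{\omega_i}\,|u_i^\top x|,\ \omega_i\}.$$
Write $u_i^\top x=(x^\top D_ix)^{1/2}\xi$. Then $\mathbb E\xi^2=1$, and $\mathbb E|\xi|^\varphi\le C$ by Rosenthal's inequality. The $i$-th summand is at least $x^\top D_ix\min(|\xi|,1)$. The Paley–Zygmund inequality therefore gives $\mathbb E\Psi(x)\ge c_1$, with $c_1$ independent of $\lambda$.

For independent signs $\epsilon_i$, the vector $\sum_{i\in J'}\epsilon_i\sqrt{\omega_i}\,u_i$ has covariance at most $I/m$. Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give
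$$\mathbb E\sup_{x\in\mathcal U}|\Psi(x)-\mathbb E\Psi(x)|\le4\big(\sqrt{\dim\mathcal V/m}+\sqrt{\lambda p/m}\big)\le16\sqrt{\lambda/\tau}.$$
Choose $\lambda$ so that this is at most $c_1/4$. Changing sample $i$ changes the supremum by at most $\omega_i$, and $\sum_i\omega_i^2\le C/m$. By the bounded differences inequality, $\inf_{\mathcal U}\Psi\ge c_1/2$ with probability at least $1-e^{-cm}$.

Finally, $\Psi(x)^2\le\tau^{-1}\sum_{i\in J'}(u_i^\top x)^2$ by Cauchy–Schwarz, and $b_i\le1$. ∎

*Proof of Theorem 3.* By Lemma 11, the second part of Lemma 10 applies with $X=A$. On the event $S\succeq cI$,
$$|\operatorname{tr}A(S^{-1}-G)|\le C\eta\,p^{1-1/r}|A|_r.\tag{18}$$
Markov's inequality completes the proof. ∎

### B.3 Products of Resolvents

Let $2\le r\le\varphi/2$. Write $W\approx W_0$ if $\operatorname{tr}X(W-W_0)=O_r(m^{-1/2}|X|_2)$ for every deterministic $X$.

**Lemma 12.** For deterministic symmetric $P,P'$ of norm at most one,
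$$G\approx I,\qquad GPG\approx P^\sharp,\qquad GPGP'G\approx\Big(P^\sharp P'^\sharp-\sum_k\operatorname{tr}(D_kP^\sharp)\operatorname{tr}(D_kP'^\sharp)D_k\Big)^\sharp.$$
The same holds with $G_i$ in place of $G$.

*Proof.* A *word* $W$ is a product of at most three copies of $G$, separated by $P$ or $P'$. Let $W^{(i)}$ be the same word in $G_i$. A *weight* is a product
$$Y=\gamma_i\prod_l\big(\gamma_iu_i^\top W_l^{(i)}u_i\big)$$
over at most two words, each containing at least two resolvents. Each factor is bounded, because $\gamma_i\|G_iu_i\|^2\le\|G_i\|$.

Define $\bar Y$ by replacing every quadratic form in $Y$, including the one in $\gamma_i$, by its $\mathbb E_i$-mean. As in (15), each factor differs from its replacement by $\gamma_iQ_i(Z)$, where $Z$ is independent of $z_i$ and $\|Z\|\le C$. This difference is $O(m^{-1/2})$ in conditional $L^r$. Its conditional mean is $\mathbb E_i(\gamma_i-\bar\gamma_i)Q_i(Z)=O(1/m)$. Expanding the product gives
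$$(\mathbb E_i|Y-\bar Y|^r)^{1/r}\le Cm^{-1/2},\qquad|\mathbb E_iY-\bar Y|\le C/m.\tag{19}$$

*Step 1: Concentration.* By (9), $\operatorname{tr}X(W-W^{(i)})$ is a sum of at most seven terms $\pm Yu_i^\top X'u_i$. Here $Y$ is a weight, $X'$ is independent of $z_i$, and $|X'|_2\le C|X|_2$. We have $|\operatorname{tr}D_iX'|\le C\omega_i\sqrt p\,|X|_2$. By (12) and (19),
$$Yu_i^\top X'u_i=\bar Y\operatorname{tr}(D_iX')+O_r(\omega_i|X|_2).$$
Hence (14) gives $W\approx\mathbb EW$. Since $\omega_i\sqrt p\le Cm^{-1/2}$, also $W^{(i)}\approx\mathbb EW$. Lemma 10 gives $|\mathbb EG-I|_2\le Cm^{-1/2}$, which proves the first claim.

*Step 2: Factorization.* Let $y=\prod_l\operatorname{tr}(D_i\mathbb EW_l)$. Note that $1/\bar\gamma_i=1+\operatorname{tr}D_i(G_i-I)$ and $|D_i|_2\le Cm^{-1/2}$. So Step 1 gives $\bar Y-y=O_2(1/m)$. Together with (12) and (19), this shows that for any word $W$,
$$\mathbb E[Yu_i^\top XW^{(i)}u_i]=y\operatorname{tr}[X(\mathbb EW)D_i]+O(\omega_im^{-1/2}|X|_2).\tag{20}$$

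*Step 3: The means.* Put $M_P=\mathbb E[GPG]$ and $M_{PP'}=\mathbb E[GPGP'G]$. In the identity
$$\operatorname{tr}(XWS)=\sum_ib_i^{-1}u_i^\top XWu_i,$$
use $GS=I-\eta G$ on the left. On the right, use $b_i^{-1}Gu_i=\gamma_iG_iu_i$ for the last resolvent, expand the others by (9), and apply (20). Up to errors of Frobenius norm $O(m^{-1/2})$, we obtain
$$P=M_P-\mathcal TM_P,$$
$$M_PP'=M_{PP'}-\mathcal TM_{PP'}-M_P\,\mathcal TM_{P'}+\sum_i\operatorname{tr}(D_iM_P)\operatorname{tr}(D_iM_{P'})D_i.$$
Invert $\mathrm{id}-\mathcal T$ and use $P'+\mathcal TP'^\sharp=P'^\sharp$. ∎

### B.4 Proof of Theorem 4

Normalize $|A|_2=1$. Let $r=\varphi/2$ and $\delta=m^{1-r/2}$. Then $|a_i|\le C\omega_i\sqrt p$ and $|B_i|_2\le C$. By Lemma 11 and (18), it suffices to treat $F=\operatorname{tr}A(G-I)$. Put
$$\xi_i=Q_i(B_iG_i),\quad e_i=\operatorname{tr}D_iB_i(G_i-I),\quad f_i=\operatorname{tr}D_i(G_i-I),\quad\nu_i=\operatorname{tr}(D_iB_iD_i^\sharp).$$
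By (12) and Lemma 12,
$$\xi_i=O_r(\omega_i),\qquad\zeta_i=O_r(m^{-1/2}),\qquad e_i=O_r(\omega_im^{-1/2}),\qquad f_i=O_r(\omega_i).$$

*Step 1: An exact identity.* Since $\operatorname{tr}(D_iB_i)=a_ib_i$,
$$\gamma_i(\xi_i+e_i)=\gamma_iu_i^\top BG_iu_i-a_i.\tag{21}$$
By (9), the right side sums to $-\eta\operatorname{tr}(BG)$. Using $A=\sum_iD_iB_i$, we obtain
$$F=\sum_i\big[-\gamma_i\xi_i+(1-\gamma_i)e_i-\operatorname{tr}D_iB_i(G_i-G)\big]-\eta\operatorname{tr}(BG).$$
The second summand is $O_1(\omega_i/m)$. By (15) and Lemma 12, $\operatorname{tr}D_iB_i(G_i-G)=\nu_i+O_1(\omega_i^2)$. Since $1/\gamma_i=1+\zeta_i+f_i\ge\tau$,
$$|\gamma_i-1+\zeta_i|\le C(|\zeta_i|^{r-1}+|f_i|),\qquad|\gamma_i-1|\le C(|\zeta_i|^{r-2}+|f_i|).\tag{22}$$
Hölder's inequality now gives
$$F=\sum_i(-\xi_i+\xi_i\zeta_i-\nu_i)+O_1(\delta m^{-1/2}).\tag{23}$$

*Step 2: Increments.* Let $\Delta_i=\Delta_i(A)$ and $\bar t_i$ be as in (15). Then $F+\Delta_i$ does not depend on $z_i$. Put $\chi_i=Q_i(G_iAG_i-a_iG_i)=O_r(\omega_i)$. We have
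$$\Delta_i-\chi_i=(\gamma_i-1)\chi_i+\gamma_i(a_i-\bar\gamma_i\bar t_i)\zeta_i.$$
Lemma 12 gives $a_i-\bar\gamma_i\bar t_i=O_r(\omega_i)$. With (22), it follows that $\mathbb E|\xi_i(\Delta_i-\chi_i)|\le C\delta\omega_i^2$.

*Step 3: Conditional covariances.* We apply (13) with $X=B_iG_i$ and two choices of $Y$:

* $Y=G_i$, for which $Y\approx Y_0=I$ and $|Y|_2\le C\sqrt p$;
* $Y=G_iAG_i-a_iG_i$, for which $Y\approx Y_0=B_i$ and $|Y|_2\le C$.

Consider the cumulant sum first. Lemma 12 gives
$$\sum_j\mathbb E|\theta_{ij}^\top B_i(G_i-I)\theta_{ij}|^2\le\frac Cm\sum_j\|B_i\theta_{ij}\|^2\|\theta_{ij}\|^2\le\frac{C\omega_i^2}m.$$
Also $\sum_j(\theta_{ij}^\top Y\theta_{ij})^2\le\omega_i^2|Y|_2^2$. So replacing $X$ by $B_i$ costs $O_1(\omega_i^2)$ in the first case and $O_1(\omega_i^2m^{-1/2})$ in the second. The resulting sum is the trace of $Y$ against a deterministic matrix of Frobenius norm $O(\omega_i^2)$. Replacing $Y$ by $Y_0$ therefore costs $O_1(\omega_i^2m^{-1/2})$.

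Lemma 12 applies directly to the trace term in (13), since $|D_iB_i|_2\le C\omega_i$. In the first case we get
$$\mathbb E_i[\xi_i\zeta_i]=2\nu_i+\sum_j\kappa_{ij}\|\theta_{ij}\|^2\theta_{ij}^\top B_i\theta_{ij}+O_1(\omega_i^2).\tag{24}$$
For the second case, let $\mathcal R=(U-K)N$, so that $\mathcal R_{ik}=\operatorname{tr}(D_iB_iD_k^\sharp)$. By Lemma 12 and (11), the deterministic approximation of $\operatorname{tr}(D_iB_iG_iD_iG_iAG_i)$ is
$$\operatorname{tr}(D_iB_iD_i^\sharp B)+\sum_k\mathcal R_{ik}\big[\operatorname{tr}(D_kD_i^\sharp B)-a_k\operatorname{tr}(D_kD_i^\sharp)\big].$$
The bracket equals $\mathcal R_{ki}$. Thus $\mathbb E_i[\xi_i\chi_i]=v_i+O_1(\omega_i^2m^{-1/2})$, where
$$v_i=2\operatorname{tr}(D_iB_iD_i^\sharp B_i)+2(\mathcal R^2)_{ii}+\sum_j\kappa_{ij}(\theta_{ij}^\top B_i\theta_{ij})^2.$$

*Step 4: Summation.* We have $\sum_i\nu_i=\operatorname{tr}\mathcal R=\operatorname{tr}(NU)$. Since $2K$ is the commutator of $\operatorname{diag}(a)$ with $H$, we have $(NKN)_{ik}=\frac12(a_i-a_k)N_{ik}$. Hence
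$$\operatorname{tr}\mathcal R^2=\operatorname{tr}[(NU)^2]-\tfrac14\sum_{i,k}(a_i-a_k)^2H_{ik}N_{ik}.$$
Writing $B_i=B_{ik}-\frac12(a_i-a_k)I$ gives
$$\sum_i\operatorname{tr}(D_iB_iD_i^\sharp B_i)=\sum_{i,k}N_{ik}\big[V_{ik}-(a_i-a_k)U_{ik}+\tfrac14(a_i-a_k)^2H_{ik}\big].$$
The middle term sums to zero by antisymmetry. Adding the two identities shows that $\sum_iv_i=v_{\rm var}$.

By (23) and (24),
$$\mu-F=\sum_i(\xi_i+R_i)+O_1(\delta m^{-1/2}),\qquad R_i=\mathbb E_i[\xi_i\zeta_i]-\xi_i\zeta_i.$$
Steps 2 and 3 verify the remaining hypotheses of Lemma 9 for $\mu-F$. ∎

### B.5 Proof of Proposition 5

We have $V_{ik}=|D_i^{1/2}B_{ik}D_k^{1/2}|_2^2\ge0$ and $V_{ii}=|\Theta_i^\top B_i\Theta_i|_2^2$. Use $N_{ik}\ge\delta_{ik}$, $N\succeq I$ and $\kappa_{ij}\ge\kappa_*-2$ in (6) to get
$$v_{\rm var}\ge\kappa_*\sum_iV_{ii}+2|U|_2^2.$$
By (11), $\sum_i\operatorname{tr}(\Theta_i^\top B_i\Theta_i)=\sum_{i,k}U_{ik}=\operatorname{tr}A$. Cauchy–Schwarz gives the first claim.

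For two tasks, $\sum_iD_i=I$ and $A$ is a multiple of the target's $D_i$. So all the matrices $D_i$ and $B_i$ commute. Then $V_{ii}=|D_iB_i|_2^2$, and $A=\sum_iD_iB_i$ gives $|A|_2^2\le n\sum_iV_{ii}$. ∎

### B.6 Proof of Theorem 6

For $\varphi\ge4$, take Gaussian entries. Proposition 5 gives $\sqrt{v_{\rm var}}\ge\varrho\operatorname{tr}A$. The claim follows from Theorem 4, since a standard normal variable lies in any given short interval with small probability.

Let $\varphi<4$. For a large constant $C_0$, put
$$q=C_0\min\{n^{1/2},(np)^{1/\varphi}\},\qquad t^2=\frac{1-q^{2-\varphi}}{1-q^{-\varphi}}.$$
Let $\epsilon_{ij}$ be independent signs. Independently, set $z_{ij}=q\epsilon_{ij}$ with probability $q^{-\varphi}$, and $z_{ij}=t\epsilon_{ij}$ otherwise. These entries have variance one and $\varphi$-th moment at most two. For large $n$,
$$1+\tfrac12q^{2-\varphi}\le t^{-2}\le2,\qquad q^{2-\varphi}\asymp\varrho.$$

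Let $S'$ and $L'_{\rm var}$ be built from the signs $\epsilon_{ij}$. By Theorem 3, with probability at least $0.9$,
$$|L'_{\rm var}/\bar L_{\rm var}-1|\le C(np)^{-1/2}=o(q^{2-\varphi}).$$
Let $R$ be the number of entries of size $q$. Then $S-t^2S'$ has rank at most $2R$. By Lemma 11, outside an event of exponentially small probability,
$$|L_{\rm var}-t^{-2}L'_{\rm var}|\le C\sigma^2R\|A\|\le C(R/p)\bar L_{\rm var},$$
with $C$ independent of $C_0$.

With probability at least $0.9$, $R\le10npq^{-\varphi}$. If $q=C_0\sqrt n$, this gives $R/p\le10C_0^{-2}q^{2-\varphi}$. Otherwise it gives $R<1$, so $R=0$. For large $C_0$ and $n$, we conclude that $L_{\rm var}/\bar L_{\rm var}-1\ge q^{2-\varphi}/4$ with probability at least $1/2$. ∎

## Appendix C. Proofs for the Model Shift Setting

By homogeneity, assume $\|A\|=1$ and $\mathcal B=1$. Then $a_i$, $\|B\|$ and $\|g_i\|$ are bounded, and $\sum_iD_id_i=0$. In this appendix, $O(t)$ means $O_r(t)$ for every fixed $r$, and $\simeq$ means equality up to $O(m^{-1/2})$.

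By (12) and Lemma 12, for deterministic $X$ and symmetric $P$ of bounded norm,
$$\gamma_i=1-\zeta_i+O(1/m),\qquad u_i^\top XG_iu_i\simeq\operatorname{tr}(D_iX),\qquad u_i^\top XG_iPG_iu_i\simeq\operatorname{tr}(D_iXP^\sharp).\tag{25}$$
Put
$$w=G\sum_ib_i^{-1}u_iu_i^\top d_i,\qquad\mathcal L=(w-d_\star)^\top A(w-d_\star).$$
We have $\|w\|^2\le\|G\|\sum_ib_i^{-1}(u_i^\top d_i)^2=O(1)$. Replacing $w$ by $w+\eta S^{-1}w$ turns $\mathcal L$ into $L_{\rm bias}$. By Lemma 11, it therefore suffices to study $\mathcal L$.

Let $w_i$ be $w$ computed without sample $i$. Put $\tilde d_i=d_i-w_i$ and $\rho_i=u_i^\top\tilde d_i=O(\sqrt{\omega_i})$. By (9) and the normal equations,
$$w=w_i+\gamma_i\rho_iG_iu_i,\qquad\sum_i\gamma_i\rho_iu_i=\eta w.\tag{26}$$

### C.1 Linear and Quadratic Forms

**Lemma 13.** Let $t=2GA(w-d_\star)$. For deterministic $x$ and $X$ of bounded norm,
$$x^\top w\simeq0,\qquad x^\top t\simeq x^\top g_0,\qquad w^\top Xw\simeq\sum_ks_k\operatorname{tr}(XD_k),$$
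$$w^\top Xt\simeq\sum_k\operatorname{tr}\big[X\big(s_k(2B-a_kI)-(N\psi)_kI\big)D_k\big].$$
The same holds when any one sample is removed.

*Proof.* Consider more generally $t=G(Pw+x)$, with $P$ symmetric and bounded. Let $t_i=G_i(Pw_i+x)$. By (9) and (26),
$$t-t_i=-\gamma_i(u_i^\top t_i)G_iu_i+\gamma_i\rho_i\big[G_iPG_i-\gamma_i(u_i^\top G_iPG_iu_i)G_i\big]u_i.\tag{27}$$
Thus $t-t_i$ and $w-w_i$ are sums of terms $O(\sqrt{\omega_i})\,Zu_i$, with $Z$ independent of $z_i$ and $\|Z\|=O(1)$. Each form in the lemma therefore changes by $O(\omega_i)$ when sample $i$ is removed. By (14), it remains to compute means.

Let $y$ be one of $x$, $Xw$ and $Xt$, and let $y_i$ be its version without sample $i$. Take the inner product of the second identity in (26) with $y$. We have $\gamma_i\simeq1$, $u_i^\top y=O(\sqrt{\omega_i})$ and
$$\mathbb E[\rho_iu_i^\top y_i]=\mathbb E[(d_i-w)^\top D_iy]+O(\omega_i^{3/2}).$$
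Summing over $i$ gives
$$\mathbb E[w^\top y]\simeq\sum_i\mathbb E[\rho_iu_i^\top(y-y_i)].\tag{28}$$

For $y=x$, this gives $x^\top w\simeq0$. For $y=Xw$, equations (25), (26) and (28) give
$$\mathbb E[w^\top(X-\mathcal TX)w]\simeq\sum_k\ell_k\operatorname{tr}(XD_k).$$
Replacing $X$ by $X^\sharp$ proves the third claim. In particular, $\mathbb E\rho_i^2=s_i+O(\omega_im^{-1/2})$, because $s=\ell+Hs$.

For $y=Xt$, use (25) and (27), and again replace $X$ by $X^\sharp$. With $P_k=P^\sharp-\operatorname{tr}(D_kP^\sharp)I$, we obtain
$$w^\top Xt\simeq\sum_k\big[s_k\operatorname{tr}(X^\sharp P_kD_k)-\operatorname{tr}(X^\sharp D_k)\,d_k^\top D_k\mathbb Et\big].\tag{29}$$
Taking $P=0$ and $X=A$ gives $w^\top AGx\simeq-\sum_ka_kd_k^\top D_kx$. Together with $G\approx I$, this proves the second claim.

Finally take $P=2A$ and $x=-2Ad_\star$. By (11), the right side of (29) is, up to $O(m^{-1/2})$,
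$$2\sum_ks_k\operatorname{tr}(XB_kD_k)+\sum_k(Nq)_k\operatorname{tr}(XD_k),\qquad q_k=2((U+K)s)_k-d_k^\top D_kg_0.$$
Since $d_k^\top D_kg_0=\pi_k-a_k\ell_k$ and $\ell=(I-H)s$, we have $q=-\psi+(I-H)\operatorname{diag}(a)s$. So $(Nq)_k=a_ks_k-(N\psi)_k$, which proves the last claim. ∎

### C.2 Proof of Theorem 7

Put
$$h_i=B_iw_i+g_i,\qquad h_i'=2G_iA(w_i-d_\star)+a_i\tilde d_i,\qquad\xi_i=Q_i(\tilde d_ih_i^\top)=O(\omega_i).$$

*Step 1: Expansion.* The identities $\sum_iD_id_i=0$ and $\sum_ia_iD_i=B-A$ give
$$\bar L_{\rm bias}-\mathcal L=\sum_i(d_i-w)^\top D_i(B_iw+g_i)=\sum_i\tilde d_i^\top D_ih_i+O(1/m).\tag{30}$$
The last step holds because replacing $w$ by $w_i$ changes the $i$-th term by $O(\omega_i^2)$.

Take the inner product of the second identity in (26) with $Bw+g_0$. This gives
$$\sum_i\big[\gamma_i\rho_iu_i^\top h_i+\gamma_i\rho_i^2(\gamma_iu_i^\top BG_iu_i-a_i)\big]=O(\eta).$$
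By the algebraic identity (21) and Lemma 12, the expression in parentheses is $Q_i(B_iG_i)+O(1/m)$. So the $i$-th summand equals $\tilde d_i^\top D_ih_i+\xi_i+R_i'+O(\omega_i/m)$, where
$$R_i'=-\zeta_i\rho_iu_i^\top h_i+\rho_i^2Q_i(B_iG_i)=O(\omega_im^{-1/2}).$$
Apply (13) with one matrix of rank one and the other of bounded operator norm. It gives $\mathbb E_iR_i'=O(\omega_i^2)$. With $R_i=R_i'-\mathbb E_iR_i'$, equation (30) becomes
$$\mathcal L-\bar L_{\rm bias}=\sum_i(\xi_i+R_i)+O(1/m).$$

*Step 2: Conditional covariances.* Let $\Delta_i$ be the change in $\mathcal L$ when sample $i$ is added. By (25) and (26),
$$\Delta_i=\rho_iu_i^\top h_i'+O(\omega_im^{-1/2})=O(\omega_i).$$
By (13), up to $O(\omega_i^2m^{-1/2})$, the quantity $\mathbb E_i[\xi_i\Delta_i]$ equals
$$(\tilde d_i^\top D_i\tilde d_i)(h_i^\top D_ih_i')+(\tilde d_i^\top D_ih_i)(\tilde d_i^\top D_ih_i')+\sum_j\kappa_{ij}(\theta_{ij}^\top\tilde d_i)^2(\theta_{ij}^\top h_i)(\theta_{ij}^\top h_i').$$
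Lemma 13 gives, with errors $O(\omega_im^{-1/2})$,
$$\tilde d_i^\top D_i\tilde d_i=s_i,\qquad\tilde d_i^\top D_ih_i=\pi_i-((U-K)s)_i,\qquad\tilde d_i^\top D_ih_i'=(N\psi)_i,$$
$$h_i^\top D_ih_i'=g_i^\top D_ig_i+\sum_ks_k\big[2V_{ik}-(a_i-a_k)U_{ik}\big]-((U-K)N\psi)_i.$$

Lemma 13 also shows that the inner products of $\theta_{ij}$ with $\tilde d_i-d_i$, $h_i-g_i$ and $h_i'-g_i$ are $O(\sqrt{\omega_i/m})$. Put $x_j=(|\theta_{ij}^\top d_i|+|\theta_{ij}^\top g_i|)/\sqrt{\omega_i}$, so that $\sum_jx_j^2\le C$. Replacing $(\tilde d_i,h_i,h_i')$ by $(d_i,g_i,g_i)$ in the cumulant sum costs
$$O\Big(\omega_i^2\sum_j(m^{-1/2}x_j^3+m^{-2})\Big)=O(\omega_i^2m^{-1/2}).$$

Thus $\mathbb E_i[\xi_i\Delta_i]=v_i+O(\omega_i^2m^{-1/2})$ with deterministic $v_i$. In $\sum_iv_i$, the terms $s_is_k(a_i-a_k)U_{ik}$ cancel. The terms containing $N\psi$ add up to
$$\big(\pi-(U-K)s-(U+K)s\big)^\top N\psi=\psi^\top N\psi.$$
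Hence $\sum_iv_i=v_{\rm bias}$. Lemma 9 with $r=3$ gives the normal approximation and the bound $\varsigma\le C$.

*Step 3: The lower bound.* Let $v(\kappa)$ be the value of (8) when every $\kappa_{ij}$ equals $\kappa$. We first show that $v(-2)\ge0$.

Put $x_i=\pi_i/s_i$. Since $s_i\ge\ell_i>0$, Cauchy–Schwarz gives $g_i^\top D_ig_i\ge s_ix_i^2$. Use this, $s=\ell+Hs$, and $\psi^\top N\psi\ge2\pi^\top\psi-\pi^\top(I-H)\pi$. We get
$$\begin{aligned}v(-2)\ge{}&\sum_i\Big[\ell_ig_i^\top D_ig_i+\pi_i^2-2\sum_j(\theta_{ij}^\top d_i)^2(\theta_{ij}^\top g_i)^2\Big]\\&+\sum_{i,k}s_is_k\Big[2V_{ik}-2(x_i+x_k)U_{ik}+\tfrac12(x_i+x_k)^2H_{ik}\Big].\end{aligned}$$
The first bracket is the variance of $(u_i^\top d_i)(u_i^\top g_i)$ for random sign entries. The second is nonnegative because $U_{ik}^2\le V_{ik}H_{ik}$.

Since (8) is affine and nondecreasing in each $\kappa_{ij}$,
$$v_{\rm bias}\ge v(\kappa_*-2)\ge\tfrac12\kappa_*v(0)\ge\kappa_*s^\top Vs.$$
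Finally, $\sum_{i,k}H_{ik}=p$, so $(\operatorname{tr}A)^2=(\sum_{i,k}U_{ik})^2\le p\sum_{i,k}V_{ik}$. Together with $s_i\ge\ell_i$, this proves the claim. ∎

### C.3 Proof of Corollary 8

We return to the original normalization. Let $E_k$ be the sum of the $D_i$ over task $k$. The hypotheses give $cI\preceq E_k\preceq I$. Put $x=\Pi^{-1/2}(\beta^{(1)}-\beta^{(2)})$, so that $\|x\|^2\asymp n\mathsf h^2$. We have $d_i=E_2x$ on the source and $d_i=d_\star=-E_1x$ on the target. Hence $\ell_i\asymp\mathcal B\asymp\mathsf h^2$ and $\operatorname{tr}A\asymp1$.

Theorem 7 now gives $v_{\rm bias}\asymp\mathsf h^4/n$ and the asymptotic normality of $L_{\rm bias}$. Apply Theorem 3 to the pooled sample and to the target alone. It shows that $L_{\rm var}-\bar L_{\rm var}$ and $L_{\rm OLS}-\sigma^2p/(n_2-p)$ are both $O_{\mathbb P}(\sigma^2/n)=o_{\mathbb P}(\sqrt{v_{\rm bias}})$. The claim follows from the uniform continuity of $\Phi$. ∎
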